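# Minimizing Maxima of Min-type Functions: Integer Variables and the Cost of Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of the Rubinov–Andramonov method minimizes the maximum of $k$ min-type functions of $n$ variables over a convex set, by a mixed integer program with up to $nk$ binary variables. Let the set be compact, $k\ge n\ge2$ and $r=\lfloor n/2\rfloor$. We construct a formulation of the same size $O(nk)$ with at most $r\log_2(k/r)+3n$ binary variables. In the worst case every mixed integer convex description of the feasible set needs $r\log_2(k/r)$ integer variables. We also study branch and bound, without cutting planes, for the original program, on instances which for fixed $n$ split into $O(k)$ linear programs. For one such family, branching on whole disjunctions takes $\Theta(k^{\gamma_n})$ leaves, where $\gamma_n\sim\ln n$. For another, with $n$ large and fixed, every 0–1 branching rule takes $\Omega(k^{c\ln n/\ln\ln n})$ leaves.

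**Key words:** Abstract convexity, Branch and bound, Min-type function, Mixed integer programming

## 1. Introduction

Methods of abstract convex programming replace a non-convex objective by the maximum of finitely many elementary minorants. Their usefulness depends on the cost of minimizing this maximum. Rubinov and Andramonov [14] treat increasing star-shaped (ISSI) functions in this way. Their minorants are of min-type, and each one adds $n$ binary variables to a mixed integer subproblem. They note that the subproblem is polynomial in the number $k$ of minorants when $n$ is fixed. We ask how far their reduction can be improved, and what it costs to solve it as it stands.

The same subproblem occurs in the cutting angle method [1], where its local minima on the simplex have been described and enumerated [2, 4]. The same use of binary variables occurs in multiobjective optimization [16]. A level set of the objective is a union of $O(k^r)$ boxes, $r=\lfloor n/2\rfloor$, and this order is attained [6, 11]. Logarithmic encodings [17] therefore offer two possibilities. Encoding the sides of a box separately gives a formulation of linear size with about $n\log_2k$ binary variables. Listing all boxes gives about $r\log_2k$ binary variables, but size of order $k^r$.

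We show that linear size and the smaller number of binary variables can be had together (Section 4). For $k\ge n$, our number is within $3n$ of the worst-case minimum for descriptions of the feasible set, even if these may use general integer variables and arbitrary convex constraints. Under the Strong Exponential Time Hypothesis, for $n\ge4$ and polytopes described with auxiliary variables, no algorithm has a running time exponent below $r$ (Section 5).

Sections 6 and 7 show that the original program can be expensive even when the subproblem splits into $O(k)$ linear programs. For a uniform grid on the simplex we find the exact exponent of branching on disjunctions. For two-dimensional feasible sets and large $n$ we find the worst-case exponent of 0–1 branching up to a factor $O(\ln\ln n)$. These bounds concern trees without cutting planes (see [3] for this model). The minorants in both examples are the standard subgradients of a linear function at grid points. We do not claim that these points are iterates of the method.

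## 2. Preliminaries

Let $I=\{1,\dots,n\}$, $n\ge2$, and $K=\{1,\dots,k\}$. For $h\in\mathbb R^n_+\setminus\{0\}$ put
$$\mathcal T(h)=\{i:h_i>0\},\qquad \langle h,x\rangle^-=\min_{i\in\mathcal T(h)}h_ix_i .$$
Let $X\subset\mathbb R^n_+$ be nonempty, convex and compact. Given nonzero vectors $h_j\ge0$, $j\in K$, which we call *cuts*, consider the problem
$$\varphi(x):=\max_{j\in K}\langle h_j,x\rangle^-\longrightarrow\min\quad\text{subject to}\quad x\in X. \tag{1}$$
Its optimal value is denoted by $t^*$.

The minorants of an ISSI function $f$ in [14] have the form $\min(\langle h_j,x\rangle^-,c_j)$, where $c_j\ge f(x_j)$ and $x_j\in X$. The minimum of their maximum does not exceed $\min_Xf$. If it equals some $c_j$, then $x_j$ already minimizes $f$. Otherwise removing the constants changes neither this minimum nor the minimizers. Thus it suffices to study (1).

After complementing the binary variables, the reduction of [14, Section 8] asks to minimize $t\ge0$ subject to $x\in X$ and
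$$h_{ji}x_i\le t+M(1-z_{ji}),\qquad \sum_{i\in\mathcal T(h_j)}z_{ji}\ge1,\qquad z_{ji}\in\{0,1\}. \tag{2}$$
Here $j\in K$, $i\in\mathcal T(h_j)$, and $M$ is any upper bound for the products $h_{ji}x_i$ on $X$.

DEFINITION 2.1. A *formulation* of (1) with $q$ integer variables is a convex set $C$ of triples $((x,t),y,\zeta)$, $\zeta\in\mathbb R^q$, such that the points of $C$ with $\zeta\in\mathbb Z^q$ project onto
$$\{(x,t):x\in X,\ \varphi(x)\le t\}.$$

At a node of a branch-and-bound tree for (2) some variables $z_{ji}$ are fixed. None is fixed at the root. The *relaxation* at the node lets the others range over $[0,1]$.

DEFINITION 2.2. In a *0–1 tree*, each inner node has two children, which fix a free variable to $0$ and to $1$. In a *disjunctive tree*, each inner node selects a cut $j$ and has one child for every $i\in\mathcal T(h_j)$, which fixes $z_{ji}=1$. A finite tree is *complete* if the relaxation at every leaf is infeasible or has value at least $t^*$.

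A branch-and-bound run which proves optimality produces a complete tree, whatever incumbent solutions it uses.

## 3. Minimal covers

Let $K_i=\{j:h_{ji}>0\}$. Fix a linear order $\prec_i$ on $K_i$ along which $h_{ji}$ does not increase. A *tail* of $K_i$ is an upward closed subset, possibly empty. A *cover* is a family of tails $S_i\subset K_i$, $i\in I$, whose union is $K$. It is *minimal* if none of its tails can be shortened.

If $\varphi(x)\le t$, then the sets $\{j\in K_i:h_{ji}x_i\le t\}$ form a cover, and this cover contains a minimal one. In a minimal cover, the least element $j_i$ of a nonempty $S_i$ belongs to no other $S_l$.

We shall recover a minimal cover from at most $r$ of these elements. Describing a vertex by half of its defining objects is a familiar counting device [6, 11, 15]. Here we also need the recovery to take only $O(nk)$ Boolean operations.

Let $P\subset I$ and $J\subset K$. Define tails
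$$R_i=\begin{cases}\{j\in K_i: j'\preceq_i j\ \text{ for all } j'\in J\cap K_i\},& i\in P,\\[2pt] \{j\in K_i: j'\prec_i j\ \text{ for all } j'\in J\cap K_i\},& i\notin P.\end{cases}$$
For $i=1,\dots,n$ in turn, let $D_i$ be the smallest tail containing all elements of $K_i$ outside
$$D_1\cup\dots\cup D_{i-1}\cup R_{i+1}\cup\dots\cup R_n. \tag{3}$$

PROPOSITION 3.1. *Every minimal cover equals $(D_1,\dots,D_n)$ for some $P$ and $J$ with $|J|\le r$.*

Proof: Let $(S_i)$ be a minimal cover. Start with $P=\emptyset$ and scan $i=n,n-1,\dots,1$. If $i\notin P$ when it is reached, consider the indices $l<i$ such that
$$l\notin P,\qquad S_l\ne\emptyset,\qquad j_l\in K_i.$$
If there are any, add to $P$ the one for which $j_l$ is highest in the order $\prec_i$. The index $i$ itself never enters $P$, since later steps add only smaller indices. So the elements of $P$ are matched with distinct indices outside $P$, and $|P|\le r$. Put $J=\{j_l:l\in P\}$.

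If $l\ne i$ and $j_l\in K_i$, then $j_l$ lies outside the tail $S_i$ and so precedes all its elements. Hence
$$S_i\subset R_i\quad\text{for all } i,\qquad S_i=R_i\quad\text{for } i\in P. \tag{4}$$

We now check that
$$j_l\notin R_i\quad\text{whenever } l<i \text{ and } S_l\neq\emptyset. \tag{5}$$
This is clear if $j_l\notin K_i$, and it follows from (4) if $i\in P$. Let $j_l\in K_i$ and $i\notin P$. If $l\in P$, then $j_l\in J$. If $l\notin P$, then $l$ was considered at step $i$. In both cases $J\cap K_i$ has an element $j'\succeq_i j_l$, which proves (5).

Assume that $D_l=S_l$ for all $l<i$. By (4), every element of $K$ outside the set (3) belongs to $S_i$. Thus $D_i\subset S_i$. If $S_i\ne\emptyset$, then $j_i$ lies outside the set (3), by (5) and the minimality of the cover. Therefore $D_i=S_i$. □

## 4. A formulation with few binary variables

THEOREM 4.1. *Let $k\ge n\ge2$. The variables $z_{ji}$ in (2) can be made continuous by adding $O(nk)$ linear constraints, $O(nk)$ continuous variables and at most*
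$$r\log_2(k/r)+3n$$
*binary variables, so that the result is a formulation of (1). The implied constants are absolute.*

Proof: We encode $(P,J)$ in binary and compute the sets $D_i$ by a Boolean circuit with $O(nk)$ gates. The set $P$ takes $n$ bits. For $J$ we use the coding of sorted lists from [7].

Let $\beta=\lceil\log_2((k+1)/r)\rceil$. Pad $J$ with zeros to a non-decreasing list of length $r$. Write its $s$th entry as $g_s2^\beta+o_s$, where $0\le g_s<r$ and $0\le o_s<2^\beta$. Record each $o_s$ by $\beta$ bits. Record the numbers $g_s$ by a word of length $2r-1$ with ones in the positions $g_s+s$. The total number of bits is
$$r\beta+2r-1+n\le r\log_2(k/r)+4r+n\le r\log_2(k/r)+3n.$$

The statements "the first $p$ letters of the word contain at least $s$ ones" are computed for all $p,s$ by $O(r^2)$ gates. They give the indicators of the equalities $g_s=g$. Binary decoders give the indicators of $o_s=o$ with $O(r2^\beta)=O(k)$ gates. A number $g2^\beta+o\in K$ belongs to $J$ exactly when $g_s=g$ and $o_s=o$ for some $s$. So the indicator vector of $J$ costs $O(rk)$ gates.

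Each $R_i$ is obtained by a running disjunction from the top of $\prec_i$. Given the set (3), each $D_i$ is obtained by a running disjunction from the bottom. The unions $R_{i+1}\cup\dots\cup R_n$ and $D_1\cup\dots\cup D_{i-1}$ are updated with $O(k)$ gates for each $i$. The whole circuit thus has $O(nk)$ gates.

Assign a continuous variable to each gate. Describe a negation by $c=1-a$, and a conjunction by the usual inequalities
$$0\le c\le a,\qquad c\le b,\qquad c\ge a+b-1.$$
Disjunctions are expressed through these two operations. Finally, equate $z_{ji}$ with the output which indicates $j\in D_i$.

For binary inputs, every gate variable is forced to its Boolean value. Then $z$ is binary, and (2) implies $\varphi(x)\le t$. Conversely, let $x\in X$ and $\varphi(x)\le t$. There is a minimal cover with $h_{ji}x_i\le t$ for all $j\in S_i$. By Proposition 3.1 some input produces this cover, and its indicator $z$ satisfies (2). □

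COROLLARY 4.1. *Every tree which branches on the binary variables of this formulation has at most $8^n(k/r)^r$ leaves. In particular, (1) reduces to that many convex programs.*

## 5. Lower bounds for all formulations and algorithms

We use a product of planar staircases. Such products also appear in [8, 11]. Let $m\ge2$ and
$$B_0=[0,m]\times[0,m^2],\qquad q_a=\bigl(a,(m+1-a)^2\bigr),\quad a=1,\dots,m.$$
Put $B=B_0^r$, with an extra factor $[0,1]$ if $n$ is odd. Let $\varphi$ be the maximum of the $r(m-1)$ functions
$$\min\Bigl(\frac{x_{2s-1}}a,\ \frac{x_{2s}}{(m-a)^2}\Bigr),\qquad 1\le s\le r,\quad 1\le a<m. \tag{6}$$

For $x\in B$ we have
$$\varphi(x)\le1\iff\text{for each } s \text{ there is } a \text{ with } (x_{2s-1},x_{2s})\le q_a. \tag{7}$$
Indeed, the functions (6) do not exceed $1$ at any $q_a$. Conversely, let $\varphi(x)\le1$ and take the least integer $a\ge1$ with $x_{2s-1}\le a$. Then $x_{2s}\le(m+1-a)^2$. This follows from $x\in B$ if $a=1$, and from the function with index $a-1$ otherwise.

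The affine functions
$$\ell_a(\xi,\eta)=\eta-(m+1-a)^2+2(m+1-a)(\xi-a)$$
are increasing and satisfy
$$\ell_a(q_{a'})=(a-a')^2. \tag{8}$$

THEOREM 5.1. *For all $k\ge n\ge2$ there is a problem (1) on a box such that every formulation has at least $r\log_2(k/r)$ integer variables.*

Proof: We apply the midpoint argument of [12]. Take $m=\lfloor k/r\rfloor+1$, $X=B$ and the cuts (6), repeating some of them to obtain exactly $k$. Consider the $m^r$ points $(q_{a_1},\dots,q_{a_r})$, with last coordinate $0$ appended if $n$ is odd. They satisfy $\varphi\le1$.

If $a\ne a'$, then by (8) every $\ell_c$ is positive at $(q_a+q_{a'})/2$. This midpoint therefore lies below no $q_c$. By (7), $\varphi>1$ at the midpoint of any two of our $m^r$ points.

Lift each point, with $t=1$, to a point of the formulation with integer $\zeta$. Two lifts cannot have vectors $\zeta$ which agree modulo $2$, since their midpoint would belong to $C$ and have integer $\zeta$. Hence $2^q\ge m^r>(k/r)^r$. □

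The Strong Exponential Time Hypothesis (SETH, see [10]) states that for each $\eta>0$ there is $w$ such that satisfiability of formulas with $N$ variables and clauses of length at most $w$ cannot be decided in time $O(2^{(1-\eta)N})$.

THEOREM 5.2. *Assume SETH, and fix $n\ge4$ and $\varepsilon\in(0,1)$. Let $X$ be given by rational linear inequalities in $x$ and auxiliary continuous variables. No algorithm decides whether $t^*\le1$ in time $O(\Lambda^{r-\varepsilon})$, where $\Lambda$ is the length of the input.*

Proof: We use the splitting of variables from [18]. Given a formula with clauses of length at most $w$, divide its variables into $r$ groups of size $\lceil N/r\rceil$, adding dummy variables if necessary. Number the assignments of each group by $a=1,\dots,m$, where $m=2^{\lceil N/r\rceil}$.

Let $\sigma_{lsa}=1$ if assignment $a$ of group $s$ satisfies clause $l$, and $\sigma_{lsa}=0$ otherwise. The function
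$$G_{ls}=\min_a(\sigma_{lsa}+\ell_a)$$
is concave and increasing. By (8), $G_{ls}(q_a)=\sigma_{lsa}$. Put
$$X=\Bigl\{x\in B:\ \sum_{s=1}^rG_{ls}(x_{2s-1},x_{2s})\ge1\ \text{ for all clauses } l\Bigr\}.$$
This set contains the upper vertex of $B$, since $\ell_a(m,m^2)\ge1$ for all $a$.

Take the cuts (6). By (7) and monotonicity, $t^*\le1$ if and only if $X$ contains one of the points $(q_{a_1},\dots,q_{a_r})$. This happens exactly when the formula is satisfiable.

With one auxiliary variable for each $G_{ls}$, the instance is written down in time $mN^{O(w)}$. The assumed algorithm would decide satisfiability in time $2^{(1-\varepsilon/r)N}N^{O(w)}$ for every fixed $w$, contrary to SETH. □

## 6. Branching on disjunctions

The examples of Section 5 are difficult because their level sets consist of many boxes. We now take a problem with fewer than $k$ boxes. In this section $n$ is fixed and $|b|$ denotes the sum of the coordinates of $b$.

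Let $X$ be the unit simplex. For every $a\in\mathbb Z^n_+$ with $|a|=m$, take the cut with coordinates $m/a_i$ on $\mathcal T(a)$. It is the subgradient of $f(x)=\sum_ix_i$ at $a/m$ given by [14, Corollary 5.1]. Here $k=\binom{m+n-1}{n-1}$.

For $t>0$ put $b_i=\max(\lceil mx_i/t\rceil,1)$. The cut $a$ exceeds $t$ at $x$ exactly when $a_i\le b_i-1$ for all $i$. Such a cut exists exactly when $|b|\ge m+n$. Hence $\varphi(x)\le t$ if and only if $mx\le tb'$ for some positive integer vector $b'$ with $|b'|=m+n-1$. There are fewer than $k$ such vectors, and
$$t^*=\frac m{m+n-1}.$$

THEOREM 6.1. *As $m\to\infty$, the least number of leaves of a complete disjunctive tree for this problem is $\Theta(k^{\gamma_n})$, where*
$$\gamma_n=\frac{\ln n}{(n-1)\ln\frac n{n-1}}.$$

Proof: Let $p=(n-1)\gamma_n$. Then $p\ge1$ and $n(1-1/n)^p=1$. We must obtain the order $m^p$.

At a node, let $b_i$ be the minimum of $m$ and of all $a_i$ for which $z_{ai}$ is fixed to $1$. The fixed variables and the cuts with one-element support impose $mx\le tb$. Any other cut, with no fixed variable, imposes nothing on $(x,t)$ in the relaxation. Indeed, it vanishes at each vertex of $X$, so its constraints can be satisfied there, and by convexity they can be satisfied on all of $X$. The value of the relaxation is therefore $m/|b|$. Thus a node may be a leaf exactly when $|b|-m\le n-1$.

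We first prove the lower bound. Let $\mu=\lfloor m/(n-1)\rfloor\ge1$, $\bar b_i=\min(b_i,\mu)$ and $s=\max(|\bar b|-m,0)$. Suppose that a node with $s>0$ branches on $a$.

If $a_i\ge\bar b_i$ for some $i$, then $i\in\mathcal T(a)$ and child $i$ has the same $s$. Otherwise $a_i<\bar b_i\le\mu$ for all $i$, which forces $\mathcal T(a)=I$. The $n$ children then have the values $s_i=s-(\bar b_i-a_i)\ge0$, whose sum is $(n-1)s$. By convexity,
$$\sum_is_i^p\ge n(1-1/n)^ps^p=s^p.$$
So the sum of $s^p$ over the leaves is at least its value at the root. We have $s\ge m/(n-1)-n$ at the root and $s\le n-1$ at each leaf. This gives $\Omega(m^p)$ leaves.

For the upper bound put $\sigma=|b|-m$. If $\sigma\ge n$, branch on a cut $a$ with
$$a_i\le\max(b_i-\lfloor\sigma/n\rfloor,0)\quad\text{for all } i.$$
It exists because the right sides have sum at least $m$. Every child has $\sigma'\le\sigma-\lfloor\sigma/n\rfloor$, hence
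$$\sigma'-(n-1)\le(1-1/n)\bigl(\sigma-(n-1)\bigr).$$
The depth is at most $1+\ln(nm)/\ln\frac n{n-1}$, so there are at most $n(nm)^p$ leaves. □

EXAMPLE 6.1. We have $\gamma_3\approx1.35$, $\gamma_4\approx1.61$ and $\gamma_{10}\approx2.43$. For $n=3$, the formulation of Theorem 4.1 needs only $O(k)$ leaves on every instance.

## 7. Branching on variables

A 0–1 tree can fix many variables to zero and use this information later. For general constraint problems this can be much more efficient than branching on whole disjunctions [9]. A different argument is therefore required.

From now on $|u|$ is the Euclidean norm and $[v,u]$ is the inner product in the plane. Let $n\ge12$, $m\ge2$, $\delta=1/m$, and put
$$v_i=\Bigl(\cos\frac{2\pi i}n,\sin\frac{2\pi i}n\Bigr),\qquad U=\bigl[-\tfrac12,\tfrac12\bigr]^2,\qquad x_i(u)=2+[v_i,u].$$
Let $X=\{x(u):u\in U\}$. Divide $U$ into $m^2$ equal squares. For each of the $k=(m+1)^2$ grid points $w$, take the cut $h_{wi}=1/x_i(w)$. It is the standard subgradient of $f(x)=\sum_ix_i/(2n)$ at $x(w)$. We have $1\le x_i\le3$ on $X$ and
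$$h_{wi}x_i(u)=1+\frac{[v_i,u-w]}{x_i(w)}. \tag{9}$$
For any $u,w$, at least $\lfloor n/3\rfloor>n/6$ indices $i$ satisfy
$$[v_i,u-w]\le-|u-w|/2. \tag{10}$$
It follows that
$$1-|u-w|\le\langle h_w,x(u)\rangle^-\le1-|u-w|/6.$$

Thus $t^*\ge1-\delta$, and on each grid square only the cuts within distance $6\delta$ of it matter. Their number is bounded by an absolute constant $C_0$. Choosing one coordinate for each of them splits (1) into at most $n^{C_0}k$ linear programs.

At a node, call a pair $(w,i)$ *accepted* if $z_{wi}$ is fixed to $1$, and *rejected* if it is fixed to $0$. Let
$$H_{wi}=\{u:[v_i,u-w]\le0\}.$$
Let $Z\subset U$ be a closed disc with centre $o$ and radius $\rho>0$. A grid point $w$ is *near* if $|w-o|\le2\rho$, and *far* otherwise. A rejected pair $(w,i)$ is *active* if $w$ is near and $H_{wi}$ meets the interior of $Z$.

DEFINITION 7.1. A node is *compatible* with $Z$ if

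(a) $Z\subset H_{wi}$ for every accepted pair;

(b) every far $w$ has a non-rejected pair $(w,i)$ with $Z\subset H_{wi}$;

(c) every near $w$ has at most $n/6$ active pairs.

PROPOSITION 7.1. *Let a node be compatible with $Z$. Then it is compatible with every disc $Z'\subset Z$, and pairs active for $Z'$ are active for $Z$. If $\rho\ge18\delta$, the relaxation at the node has value less than $t^*$.*

Proof: Let $Z'$ have centre $o'$ and radius $\rho'$. Since $|o-o'|+2\rho'\le2\rho$, points near $Z'$ are near $Z$. This gives the assertion on active pairs and (c), while (a) is clear. It remains to check (b) for a point $w$ which is near $Z$ and far from $Z'$. By (10) with $u=o'$, more than $n/6$ half-planes $H_{wi}$ contain $Z'$. The rejected pairs among them are active for $Z$, so one of the pairs is not rejected.

Now let $\rho\ge18\delta$. We show that $x=x(o)$ and $t=1-2\delta<t^*$ are feasible in the relaxation. By (9), $z_{wi}=1$ is allowed at $(x(u),t)$ whenever $[v_i,u-w]\le-6\delta$. We treat each $w$ separately, and set to zero the variables which are not mentioned.

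If $w$ has accepted pairs or is far, set $z_{wi}=1$ for the pairs in (a) and (b). They satisfy $[v_i,o-w]\le-\rho$. For any other $w$ with $|w-o|\ge12\delta$, (10) and (c) give a non-rejected pair with $[v_i,o-w]\le-6\delta$. Set $z_{wi}=1$ for it.

For the remaining $w$ we have $|w-o|<12\delta$, so all rejected pairs at $w$ are active. At least $5n/6$ indices are not rejected, and their vectors $v_i$ do not lie in an open half-plane bounded by a line through $0$. Hence $\sum\lambda_iv_i=0$ for some convex weights $\lambda_i$ on these indices. The point $u_i=o-18\delta v_i\in Z$ satisfies $[v_i,u_i-w]\le-6\delta$. So the constraints of the cut $w$ hold at $(x(u_i),t)$ with $z_{wi}=1$ and its other variables zero. Averaging shows that they hold at $(x(o),t)$ with $z_{wi}=\lambda_i$. □

THEOREM 7.1. *Let $L\ge5$ be an integer and $n\ge L^{2L+3}$. Every complete 0–1 tree for this problem has at least $(m/36)^{L/8}$ leaves.*

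Proof: We use a weighted adversary argument in the spirit of [5]. The active pairs are kept in at most $L$ groups, so that one reduction of the disc can thin out all the groups together.

Let a node $\nu$ be compatible with $Z$. Suppose that its active pairs are covered by sets $E_1,\dots,E_q$, $q\le L$, with two properties. First, $E_l$ has fewer than $L^{e_l}$ elements, where $e_l$ is a positive integer. Second, $E_l$ has at most $n/(6L)$ pairs with any given $w$. We claim that the subtree at $\nu$ has at least
$$\Phi=\Bigl(\frac\rho{18\delta}\Bigr)^{L/8}L^{-(e_1+\dots+e_q)/4} \tag{11}$$
leaves. The theorem is the case of the root, with $\rho=1/2$ and $q=0$.

We use induction on the size of the subtree and, for a given node, on $\sum e_l$. If $\rho<18\delta$, then $\Phi<1$ and there is nothing to prove. Let $\rho\ge18\delta$.

Assume first that $q=L$. Divide a square of side $\rho$ centred at $o$ into $L^2$ equal squares. At the centre of each put a disc of radius $\rho/(5L)$. No grid point is near two of these discs. For one such disc, let $E_l'$ consist of the pairs of $E_l$ whose point is near it. The sum of $\sum_l|E'_l|L^{-e_l}$ over all the discs is less than $L$. Hence for some disc
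$$|E'_l|<L^{e_l-1}\quad\text{for all } l.$$
Pass to this disc, lower every $e_l$ by one, and discard the groups with $e_l=0$, which are empty. Proposition 7.1 shows that the hypotheses are preserved. The quantity (11) is multiplied by $(5L)^{-L/8}L^{L/4}\ge1$, so the claim follows by induction.

Assume now that $q<L$. Put $c=(12L)^{-2}$ and $G=L^{2L}$. For near $w$ define the *depth* of $(w,i)$ as
$$d_{wi}=1-[v_i,o-w]/\rho.$$
Then
$$H_{wi}=\{u:[v_i,u-o]\le-(1-d_{wi})\rho\}, \tag{12}$$
and $H_{wi}$ meets the interior of $Z$ exactly when $d_{wi}>0$.

For a given $w$, at most $n\sqrt c+2$ indices have $0<d_{wi}<c$. Indeed, if there are any, then $|o-w|>(1-c)\rho$. The cosine of the angle between $v_i$ and $o-w$ is then confined to an interval of length at most $2c$. For $0\le\theta\le\theta'\le\pi$ we have
$$\cos\theta-\cos\theta'\ge2\sin^2\frac{\theta'-\theta}2\ge\frac{2(\theta'-\theta)^2}{\pi^2}.$$
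So these $v_i$ lie in two arcs of length at most $\pi\sqrt c$, which gives the bound.

Fix an index $i(w)$ as in (b) for each far $w$. Descend from $\nu$ as follows. When the tree branches on $z_{wi}$, accept the pair if $w$ is far and $i=i(w)$, and reject it otherwise. Stop when $G$ pairs with near $w$ and depth at least $c$ have been rejected.

Along this path, each $w$ acquires at most
$$n\sqrt c+2+G\le n/(6L) \tag{13}$$
new active pairs, because $n\ge L^3G\ge12L(G+2)$. Since $q<L$, all nodes of the path are compatible with $Z$. By Proposition 7.1 none of them is a leaf. Thus the stopping condition is reached.

Let $N_s$ be the number of pairs rejected on the path with near $w$ and depth at least $c2^{-s}$. The sequence $(N_s)$ is bounded and $N_0=G>1$. So there is a first $s\ge0$ with $N_{s+1}\le N_s^2$, and for this index
$$N_s\ge G^{2^s}.$$
Put $d=c2^{-s}$.

Take one of the $N_s$ pairs $(w,i)$. Let $\nu'$ be the child which leaves the path by accepting it. Let $Z'$ be the disc with centre $o-(1-3d/4)\rho v_i$ and radius $d\rho/4$. By (12), $Z'\subset H_{wi}\cap Z$. Proposition 7.1, applied to the parent of $\nu'$, now shows that $\nu'$ is compatible with $Z'$.

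The disc $Z'$ lies within distance $(1-d/2)\rho$ of $o$, so half-planes of depth less than $d/2$ miss it. Consequently the pairs active for $\nu'$ and $Z'$ are covered by $E_1,\dots,E_q$ and the set $E_{q+1}$ of the pairs counted by $N_{s+1}$. By (13), this new set has the required bound for each $w$. We can choose $e_{q+1}$ with
$$N_s^2<L^{e_{q+1}}\le LN_s^2.$$

The subtrees at the $N_s$ nodes $\nu'$ are disjoint. By induction, together they have at least
$$N_s\,\Phi\,(d/4)^{L/8}(LN_s^2)^{-1/4}=\Phi\,N_s^{1/2}L^{-1/4}(d/4)^{L/8}$$
leaves. Here $N_s^{1/2}\ge L^{2^sL}$, $L^{1/4}\le L^{L/8}$ and $4/d=576L^22^s\le L^{6+s}$. The factor multiplying $\Phi$ is therefore at least
$$L^{L\left(2^s-(7+s)/8\right)}\ge1.$$
This proves the claim. □

For large $n$ we can take $L$ of order $\ln n/\ln\ln n$. The next result shows that two-dimensional feasible sets cannot give much more.

PROPOSITION 7.2. *If $\dim X\le2$, then every problem (1) has a complete 0–1 tree with $(nk)^{O(\ln n)}$ leaves.*

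Proof: The signs of the affine functions $h_{ji}x_i-t^*$ divide $X$ into $O((nk)^2)$ classes. Choose one point in each class. At a node let
$$Q=\{x\in X:h_{ji}x_i<t^*\ \text{ whenever } z_{ji}\text{ is fixed to }1\}.$$
This convex set is a union of classes. If it is empty, the node may be a leaf.

Otherwise let $Y$ be the set of chosen points in $Q$. By the centerpoint theorem [13], there is $\bar x\in\operatorname{conv}Y$ such that every closed half-plane containing $\bar x$ contains at least a third of $Y$. Choose $j$ with $\langle h_j,\bar x\rangle^-\ge t^*$. Branch on its variables one after another until one is fixed to $1$. This cut has not been used higher on the path, since $\bar x\in Q$.

The branch with all zeros is infeasible. Each of the at most $n$ others keeps at most two thirds of $Y$. Hence $O(\ln(nk))$ such rounds suffice. □

COROLLARY 7.1. *For all sufficiently large $n$ and all $k\ge n$, the worst-case number of leaves of a smallest complete 0–1 tree, over problems with $\dim X\le2$, lies between $k^{c\ln n/\ln\ln n}$ and $k^{C\ln n}$. Here $c,C>0$ are absolute constants.*

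Proof: Apply Theorem 7.1 with $m=\lfloor\sqrt k\rfloor-1$. To obtain exactly $k$ cuts, add cuts whose coefficients are so small that all their products are at most $1-2\delta$ on $X$. They do not change $t^*$. Fixing their variables to $1$ turns a complete tree into a complete tree for the original cuts, with no more leaves. The upper bound is Proposition 7.2. □

REMARK 7.1. The constants in Theorem 7.1 make it informative only for very large $n$, whereas Theorem 6.1 holds in every dimension. We do not know whether the exponent $\gamma_n$ remains valid for 0–1 trees on the simplex.
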